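# Unavoidable Linear Dependence and False Termination in a Trust-Region Algorithm for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm allows the constraint gradients to be linearly dependent. It uses the exact null space of the Jacobian in its tangential steps and in its termination test. We ask how well this can work if the constraints may be rewritten at will. The feasible set is assumed to be a compact connected smooth manifold $M\subset\mathbb R^n$ of dimension $d$. The constraints are defined near $M$ and have a Jacobian of rank $n-d$ on $M$, so that multipliers exist. Let $e$ be the least number of redundant equations in such a description.

For $C^\infty$ constraints, the largest null-space dimension that can be maintained near $M$ is shown to be exactly $d-e$. This number is at most the stable span of $M$, and it is zero if and only if the Euler characteristic of $M$ is odd. For every description and every objective, the feasible points accepted in the limit by the test form a set of Hausdorff dimension at least $e$. This bound is best possible in terms of $d$ and $e$. If the Euler characteristic is odd and the constraints are analytic, this set is all of $M$. In that case, under a condition on the Gauss–Newton step and for almost all parameter values, the algorithm takes no tangential step from almost any starting point near $M$.

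**Key Words.** Equality constrained optimization, trust regions, redundant constraints, approximate KKT points, stable span, Euler characteristic.

## 1 Introduction

This paper concerns the problem

$$
\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad C(x)=0,
$$

where $x\in\mathbb R^n$ and $C(x)\in\mathbb R^m$. No relation between $m$ and $n$ is imposed.

El-Alem (Ref. 1) proposed a trust-region algorithm for (EQ), based on the steps of Byrd and Omojokun (Ref. 2), that does not require independent constraint gradients. It stops when $\|Z^T\nabla f\|+\|\nabla C\,C\|$ is small, where $Z$ is a basis of the null space of $\nabla C^T$. Ref. 1 warns that the limit need not be a Karush–Kuhn–Tucker (KKT) point, and gives infeasible limits as the example.

A feasible limit can also be wrong. The feasible points accepted in the limit by this test are now called approximate KKT points (Ref. 3). For $C=(x_1,x_1x_2)$, the Jacobian is nonsingular off the feasible line, so the test ignores $f$ there; this example comes from Ref. 4. The weakest condition on given constraints that excludes such behavior at a point was found in Ref. 5. In the example, one can simply delete the second equation. Local reductions of this kind are studied in Refs. 6–7. They suggest that the difficulty lies in a careless formulation.

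Our purpose is to measure how much of it survives the *best* formulation. Let the feasible set be a compact connected smooth manifold $M$ of dimension $d$. We allow all $C^2$ constraints, in any number, that define $M$ in a neighborhood of $M$ and whose Jacobian has rank $n-d$ on $M$. Let $n-d+e$ be the least possible number of equations. We prove the following.

1. For $C^\infty$ constraints, $Z$ has at most $d-e$ columns on an open set that accumulates at $M$. Suitable constraints keep at least $d-e$ columns everywhere (Theorem 5.3).
2. The additional singular values cannot be made negligible. If a Stiefel–Whitney class of $M$ is nonzero on a closed submanifold of matching dimension, they obey a lower bound that is independent of the constraints (Theorem 5.4).
3. For every choice of constraints and every $C^1$ objective, the approximate KKT points have positive $e$-dimensional measure. The exponent is best possible for every pair $(d,e)$ (Theorem 5.8 and Proposition 5.9).
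4. If the Euler characteristic is odd, then $e=d$, and for analytic constraints every feasible point is an approximate KKT point of every objective (Corollary 5.5). Under a further condition on the Gauss–Newton step, and for almost all parameters and nearby starting points, the algorithm then does nothing but restore feasibility (Theorem 5.11).

For example, the rank-one orthogonal projectors of order $100$ form a manifold of dimension $99$. For every polynomial description of the above kind, $Z$ has at most three columns at almost every point, and every objective has a set of approximate KKT points of dimension at least $96$. For order $101$, the matrix $Z$ is empty almost everywhere.

It is classical that $e=0$ exactly when the normal bundle of $M$ is trivial. Bounding a number of generators by characteristic classes goes back to Swan (Ref. 8), and our Lemma 5.1 only assembles facts of this type. A count of equations, however, does not by itself bound the rank of the Jacobian from below, and it says nothing about a given objective. Topological obstructions have been used in optimization for continuous null-space bases of full-rank matrices (Ref. 9) and for linear independence in parametric families (Ref. 10). To our knowledge, statements 1–4 are new. None of them uses the convergence theorems of Ref. 1.

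We write $J=\nabla C^T$ and $h=J^TC$. The singular values of $J(x)$ are $\sigma_1(x)\ge\dots\ge\sigma_n(x)$, padded with zeros. A subscript $k$ means evaluation at the iterate $x_k$. Norms are Euclidean, and $\|a_1\wedge\dots\wedge a_j\|$ is the volume of the parallelepiped spanned by $a_1,\dots,a_j$. The $j$-dimensional Hausdorff measure is $\mathcal H^j$, and $\omega_j=\mathcal H^j(S^j)$. A null set is a set of Lebesgue measure zero.

Section 2 recalls the algorithm. Section 3 states the assumptions, and Section 4 lists the facts that we take from topology and geometry. The results are proved in Section 5 and discussed in Section 6.

## 2 Description of the Algorithm

We recall the parts of Algorithm 3.1 of Ref. 1 that are needed below. The columns of $Z(x)$ are an orthonormal basis of $\ker J(x)$.

### 2.1 Computing a Trial Step

Fix $\tau\in(0,1)$ and $b>0$. At $x_k$, with radius $\Delta$, the trial step is $s=s^n+Z_ku$. The normal component $s^n$ solves

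$$
\min\|C_k+J_ks^n\|^2\quad\text{s.t.}\quad\|s^n\|\le\min\{\tau\Delta,\ b\|h_k\|\}. \tag{1}
$$

The vector $u$ minimizes $\nabla f_k^Ts+\frac12s^TH_ks$ subject to $\|u\|^2\le\Delta^2-\|s^n\|^2$, where $H_k$ is a Hessian approximation. If $J_k$ has rank $n$, then $Z_k$ is empty and $s=s^n$.

### 2.2 Testing a Trial Step

The merit function is $f+r\|C\|^2$. Let Ared be its decrease from $x_k$ to $x_k+s$, and put

$$
\mathrm{Vpred}=\|C_k\|^2-\|C_k+J_ks\|^2,\qquad
\mathrm{Pred}=-\nabla f_k^Ts-\tfrac12s^TH_ks+r\,\mathrm{Vpred}.
$$

The penalty parameter is updated before the step is tested, in such a way that

$$
r\ge1,\qquad \mathrm{Pred}\ge\tfrac r2\,\mathrm{Vpred}. \tag{2}
$$

The step is accepted if $\mathrm{Ared}\ge\eta_1\mathrm{Pred}$. Otherwise it is recomputed with $\Delta=\alpha_1\|s\|$. Here $\eta_1,\alpha_1\in(0,1)$ are fixed. Each iteration begins with a radius of at least $\Delta_{\min}>0$, and we choose the initial radius accordingly.

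### 2.3 Terminating the Algorithm

The algorithm stops at the first iterate with $\Theta(x_k)\le\varepsilon$, where

$$
\Theta(x)=\|Z(x)^T\nabla f(x)\|+\|h(x)\|.
$$

The first term equals $\min_\lambda\|\nabla f(x)+\nabla C(x)\lambda\|$, and it is zero if $Z(x)$ is empty. For a feasible set $M$, define the *termination set*

$$
L(f,C)=\{y\in M:\ \Theta(x_i)\to0\text{ for some sequence }x_i\to y\}.
$$

This closed set is the set of approximate KKT points. It contains the KKT points, and we call its other points *false*.

## 3 Assumptions

We make two assumptions.

**(A1)** $M\subset\mathbb R^n$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and codimension $c=n-d$.

**(A2)** $C:\Omega\to\mathbb R^m$ is of class $C^2$ on a connected open set $\Omega\supset M$, its zero set is $M$, and $\operatorname{rank}J(y)=c$ for all $y\in M$.

A map that satisfies (A2) is called a *description* of $M$. Its gradients are dependent at every feasible point when $m>c$. A feasible set with several components is treated by shrinking $\Omega$.

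Let $T_y$ and $N_y$ be the tangent and normal spaces at $y\in M$. The rank condition says that $\nabla C(y)$ has range $N_y$. It is therefore precisely the condition under which local minimizers have Lagrange multipliers for every smooth objective. It implies that $\ker J(y)=T_y$ and that $J(y)$ maps $N_y$ isomorphically onto

$$
R_y=\operatorname{range}J(y)\subset\mathbb R^m .
$$

Every point near $M$ has the form $x=y+\nu$, where $y=\pi(x)$ is the nearest point of $M$ and $\nu\in N_y$. Uniformly in $y$,

$$
C(y+\nu)=J(y)\nu+O(\|\nu\|^2),\qquad h(y+\nu)=J(y)^TJ(y)\nu+O(\|\nu\|^2). \tag{3}
$$

Hence, on a sufficiently thin closed tube $U\subset\Omega$ around $M$, there are constants $\kappa,\Lambda>0$ such that

$$
\|C\|\ge\kappa\operatorname{dist}(\cdot,M),\qquad \|h\|\ge\kappa\|C\|,\qquad\|J\|\le\Lambda,\qquad\|C''\|\le\Lambda. \tag{4}
$$

Conversely, for smooth constraints, the error bound in (4) forces the feasible set to be a manifold on which the rank condition holds (Refs. 11–12).

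By (3), every $C^2$ map that vanishes on $M$ and has rank $c$ there is a description on some neighborhood of $M$. One $C^\infty$ example is $x-\pi(x)$.

## 4 Topological Preliminaries

Let $TM$ and $N$ be the tangent and normal bundles of $M$, and let $\mathbf 1^j$ be the trivial bundle of rank $j$. We say that $N$ *embeds in* $\mathbb R^q$ if there are injective linear maps $N_y\to\mathbb R^q$ that depend continuously on $y$. Equivalently, $N\oplus E\cong\mathbf 1^q$ for some bundle $E$.

The *excess* $e=e(M)$ is the least $j\ge0$ such that $N$ embeds in $\mathbb R^{c+j}$. Since $N_y\subset\mathbb R^n$, we have $e\le d$. The *stable span* $\operatorname{span}^0M$ is the largest $j$ such that $TM\oplus\mathbf 1$ has $j+1$ pointwise independent sections. Like the Euler characteristic $\chi(M)$, it does not depend on the embedding of $M$.

Besides elementary differential topology (Ref. 13), we use the following results.

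**(F1)** Over a $d$-dimensional complex, stably isomorphic real vector bundles of the same rank greater than $d$ are isomorphic (Ref. 14).

**(F2)** The Stiefel–Whitney classes satisfy $w(E\oplus E')=w(E)w(E')$, and $w_j(E)=0$ for $j>\operatorname{rank}E$. Under (A1), $w_d(TM)\ne0$ if and only if $\chi(M)$ is odd. For even $d$, a bundle of rank $d+1$ over $M$ has two independent sections if and only if its class $w_d$ vanishes (Ref. 15, Sections 4, 11, 12).

**(F3)** Write $p=2^{4a+a'}p'$ with $p'$ odd and $0\le a'\le3$, and let $\rho(p)=8a+2^{a'}$ be the Radon–Hurwitz number. Then $\operatorname{span}^0\mathbb{RP}^{p-1}=\rho(p)-1$. This is the stable form of Adams's theorem (Ref. 16; see Refs. 17–18).

**(F4)** Let $S\subset S^{m-1}$ be the image of a compact $i$-dimensional $C^1$ manifold under a $C^1$ map, where $i\le m-1$. The mean number of points of $S$ in a uniformly distributed linear subspace of codimension $i$ is $2\mathcal H^i(S)/\omega_i$. This is the spherical Crofton formula (Ref. 19, 3.2.48).

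## 5 Main Results

The first lemma identifies $e$ as the least number of redundant equations and shows how to compute it.

**Lemma 5.1.** Assume (A1).

(a) Every description has at least $c+e$ components. For every description $C^0$, there is a polynomial matrix $P$ such that $PC^0$ is a description with $c+e$ components on some neighborhood of $M$.

(b) We have $d-\operatorname{span}^0M\le e\le\max\{d-\operatorname{span}^0M,\ d+1-c\}$.

(c) If $Y\subset M$ is a submanifold and $w_j(TM)|_Y\ne0$, then $N|_Y$ does not embed in $\mathbb R^{c+j-1}$. In particular, $e\ge j$.

(d) We have $e=d$ if and only if $\chi(M)$ is odd.

*Proof.* (a) The Jacobian of a description embeds $N$ in $\mathbb R^m$, so $m\ge c+e$. Now let $\iota_y:N_y\to\mathbb R^{c+e}$ be an embedding. Since $J^0$ has constant rank on $M$, its pseudoinverse $J^0(y)^+$ is continuous there. Approximate $\iota_yJ^0(y)^+$ uniformly on $M$ by a polynomial matrix $P(y)$. For a close enough approximation, $P(y)J^0(y)$ is injective on every $N_y$. This matrix is the Jacobian of $PC^0$ at $y$.

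(b) Suppose that $N\oplus E\cong\mathbf 1^{c+e}$. Adding $TM$ gives $\mathbf 1^n\oplus E\cong TM\oplus\mathbf 1^{c+e}$. By (F1), $TM\oplus\mathbf 1\cong E\oplus\mathbf 1^{d-e+1}$, which proves the first inequality.

For the second, let $i=\operatorname{span}^0M$ and write $TM\oplus\mathbf 1\cong E'\oplus\mathbf 1^{i+1}$. Then $N\oplus E'$ is stably trivial. For $j=\max\{d-i,d+1-c\}$, the bundle $N\oplus E'\oplus\mathbf 1^{j-d+i}$ has rank $c+j>d$, so it is trivial by (F1).

(c) An embedding would give a complement $E$ of rank $j-1$ with $w(E)=w(N|_Y)^{-1}=w(TM)|_Y$. This contradicts (F2).

(d) If $\chi(M)$ is odd, apply (c) with $Y=M$ and $j=d$. Let $\chi(M)$ be even. If $c=1$, then $M$ is a two-sided hypersurface and $e=0$. If $c\ge2$, then by (b) it suffices to show that $\operatorname{span}^0M\ge1$. For even $d$ this follows from (F2). For odd $d$ we have $\chi(M)=0$, so $M$ has a vector field without zeros. □

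To pass from the number of equations to the rank, we need the behavior of $J$ along normal rays. For $y\in M$ and $\nu\in N_y$, let $Q_y$ be the orthogonal projector onto $R_y^\perp$, and define

$$
\Psi(y,\nu)=J(y)\nu,\qquad B_{y,\nu}u=Q_y\,C''(y)[\nu,u]\quad(u\in T_y).
$$

**Lemma 5.2.** Assume (A1)–(A2). The derivative of $\Psi:N\to\mathbb R^m$ at $(y,\nu)$ has rank $c+\operatorname{rank}B_{y,\nu}$. Moreover, for orthonormal $u_1,\dots,u_j\in T_y$,

$$
\liminf_{t\downarrow0}\ t^{-j}\prod_{i=1}^j\sigma_{c+i}(y+t\nu)\ \ge\ \|B_{y,\nu}u_1\wedge\dots\wedge B_{y,\nu}u_j\|. \tag{5}
$$

*Proof.* Along a $C^1$ curve in $N$, we have $\dot\Psi=C''(y)[\nu,\dot y]+J(y)\dot\nu$. Therefore

$$
Q_y\dot\Psi=B_{y,\nu}\dot y. \tag{6}
$$

Curves with fixed $y$ produce all of $R_y$. This gives the rank formula.

Let $\nu_1,\dots,\nu_c$ be an orthonormal basis of $N_y$, and put $J_t=J(y+t\nu)$. Then $J_t\nu_i=J(y)\nu_i+o(1)$ and $J_tu_i=tC''(y)[\nu,u_i]+o(t)$. The product of the $c+j$ largest singular values bounds the volume spanned by the images of any $c+j$ orthonormal vectors. Since the vectors $J(y)\nu_i$ span $R_y$, we obtain

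$$
\prod_{i=1}^{c+j}\sigma_i(y+t\nu)\ \ge\ t^j\Big(\prod_{i=1}^c\sigma_i(y)\cdot\|B_{y,\nu}u_1\wedge\dots\wedge B_{y,\nu}u_j\|+o(1)\Big).
$$

Divide by $\prod_{i\le c}\sigma_i(y+t\nu)$, which tends to $\prod_{i\le c}\sigma_i(y)>0$. □

The number of tangential directions on which the algorithm can rely near $M$ is

$$
z(C)=\lim_{\delta\downarrow0}\ \min\{\dim\ker J(x):\operatorname{dist}(x,M)<\delta\}.
$$

The minimum is constant for small $\delta$, and it is attained on an open set whose closure meets $M$. If $C$ is analytic, each minor of $J$ vanishes either identically or on a null set. In that case $\dim\ker J=z(C)$ almost everywhere in $\Omega$.

The next theorem finds the best value of $z(C)$. Its proof uses the projection argument from Whitney's embedding theorem (Ref. 13).

**Theorem 5.3.** Assume (A1). Then

$$
\max\{z(C):\ C\text{ is a }C^\infty\text{ description of }M\}=d-e\le\operatorname{span}^0M .
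$$

The last inequality is an equality if $c>\operatorname{span}^0M$, and in particular if $n\ge2d+1$. If $M$ has a polynomial or an analytic description, then the maximum is attained in the same class.

*Proof.* Let $C$ be a $C^\infty$ description and put $q=n-z(C)$. Then $c\le q\le m$, and $\operatorname{rank}J\le q$ near $M$. By (5), every $B_{y,\nu}$ has rank at most $q-c$. Hence the derivative of the $C^\infty$ map $\Psi$ has rank at most $q$ everywhere.

Suppose that $m>q$. By Sard's theorem, there is a vector $v$ outside the image of $\Psi$. This image is the union of the subspaces $R_y$, so it meets the line $\mathbb Rv$ only at zero. Let $A:\mathbb R^m\to\mathbb R^{m-1}$ be linear with kernel $\mathbb Rv$. Then $A\Psi$ is again linear and injective on each $N_y$, and its derivative has rank at most $q$.

Repeating this step, we embed $N$ in $\mathbb R^q$. Thus $c+e\le q$, which means $z(C)\le d-e$.

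The description in Lemma 5.1(a) has $c+e$ components, so its null space has dimension at least $d-e$ everywhere. It is $C^\infty$, analytic, or polynomial whenever $C^0$ is. The statements on the stable span follow from Lemma 5.1(b). □

One might hope to choose $C$ so that the additional singular values, though nonzero, are negligible. The following bound limits this, and it needs only $C^2$ constraints.

**Theorem 5.4.** Assume (A1)–(A2). Let $Y\subset M$ be a compact submanifold without boundary, of dimension $j\ge1$, such that $w_j(TM)|_Y\ne0$. Then

$$
\limsup_{\operatorname{dist}(x,M)\downarrow0}\ \frac{\sigma_{c+1}(x)\cdots\sigma_{c+j}(x)}{\|C(x)\|^j}\ \ge\ \frac{\omega_{c+j-1}}{\omega_{c-1}\,\mathcal H^j(Y)}. \tag{7}
$$

*Proof.* Let $S$ be the set of unit vectors in $\bigcup_{y\in Y}R_y$. It is the image of the unit sphere bundle of $N|_Y$ under the $C^1$ map $\Psi/\|\Psi\|$.

By Lemma 5.1(c), $m\ge c+j$. Also, every subspace of codimension $c+j-1$ meets $S$, since otherwise projection along that subspace would embed $N|_Y$ in $\mathbb R^{c+j-1}$. As $S=-S$, each such subspace contains at least two points of $S$. By (F4),

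$$
\mathcal H^{c+j-1}(S)\ge\omega_{c+j-1}. \tag{8}
$$

For $y\in Y$ and $\nu\in N_y$ with $\|J(y)\nu\|=1$, let $\beta(y,\nu)$ be the right-hand side of (5), computed with an orthonormal basis of the tangent space of $Y$. This function is continuous on a compact set. Let $\beta^*$ be its maximum.

Locally on $Y$, choose linear isometries $O_y:\mathbb R^c\to R_y$ of class $C^1$ in $y$. Parametrize $S$ by $(y,\xi)\mapsto v=O_y\xi$, with $\xi\in S^{c-1}$. The derivative in $\xi$ is an isometry onto $R_y\cap v^\perp$. The derivative in $y$ along $u$ is orthogonal to $v$, so its component in $R_y$ lies in that same space. By (6), its component in $R_y^\perp$ is $B_{y,\nu}u$, where $J(y)\nu=v$.

The Jacobian determinant of the parametrization is therefore $\beta(y,\nu)$. Partitioning $Y$ and applying the area formula, we get

$$
\mathcal H^{c+j-1}(S)\le\beta^*\,\omega_{c-1}\,\mathcal H^j(Y).
$$

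By (8), $\beta^*$ is at least the right-hand side of (7). Apply (5) at a maximizer $(y,\nu)$, and note that $\|C(y+t\nu)\|=t+O(t^2)$. □

The parity of $\chi(M)$ now decides whether the null space can be kept from disappearing.

**Corollary 5.5.** Assume (A1).

(a) If $\chi(M)$ is even, there is a $C^\infty$ description for which $Z(x)$ is never empty.

(b) If $\chi(M)$ is odd, then for every description there is a nonempty open subset of $M$ that lies in $L(f,C)$ for all $f\in C^1(\Omega)$.

(c) If $\chi(M)$ is odd and the description is analytic, then $Z(x)$ is empty for almost every $x\in\Omega$, and $L(f,C)=M$ for all $f\in C^1(\Omega)$.

*Proof.* Part (a) follows from Lemma 5.1(a),(d), which give a description with fewer than $n$ components.

For (b), the proof of Theorem 5.4 with $Y=M$ gives a pair $(y,\nu)$ for which $B_{y,\nu}$ is injective. Such pairs form an open subset of $N$, whose projection to $M$ is open. For each such pair, (5) shows that $J(y+t\nu)$ has rank $n$ for small $t>0$. Hence $\Theta(y+t\nu)=\|h(y+t\nu)\|\to0$.

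For (c), Theorem 5.3 and Lemma 5.1(d) give $z(C)=0$. Thus $J$ has rank $n$ almost everywhere, and $\Theta=\|h\|$ on a dense set. □

**Example 5.6.** Let $M$ be the set of orthogonal projectors of rank $i$ in the space of real symmetric matrices of order $p$, where $0<i<p$. Here $d=i(p-i)$. If $X$ has eigenvalues $\lambda_a$, then the Jacobian of $X^2-X$ has eigenvalues $\lambda_a+\lambda_{a'}-1$ for $a\le a'$. Exactly $d$ of these vanish on $M$, so $X^2-X$ is a polynomial description.

The manifold has $\binom pi$ Schubert cells. Parts (b) and (c) of Corollary 5.5 therefore apply whenever $\binom pi$ is odd.

For $i=1$ we have $M\cong\mathbb{RP}^{p-1}$ and $c>d$. By (F3) and Theorem 5.3, $e=p-\rho(p)$. The best smooth or polynomial description retains exactly

$$
\rho(p)-1\le2\log_2p+1
$$

of the $p-1$ tangential directions.

When $e<d$, a small null space does not immediately produce false points for a given $f$, because the remaining directions might always detect $\nabla f$. The next lemma supplies the link. It applies the penalty argument of Ref. 3 to constraints with a shifted right-hand side.

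**Lemma 5.7.** Assume (A1)–(A2), and let $f\in C^1(\Omega)$. Then

$$
\bigcup_{y\in L(f,C)}R_y=\bigcup_{y\in M}R_y .
$$

*Proof.* Let $v=J(y)\nu$, with $y\in M$ and $\nu\in N_y$. For small $t>0$, let $x_t$ minimize

$$
f(x)+t^{-3}\|C(x)-C(y+t\nu)\|^2
$$

over the compact tube $U$. Comparison with the point $y+t\nu$ gives

$$
\|C(x_t)-C(y+t\nu)\|^2\le t^3\big(\max_Uf-\min_Uf\big).
$$

Hence $C(x_t)=tv+o(t)$. Write $x_t=y_t+\nu_t$, with $y_t=\pi(x_t)$. By (4), $\|\nu_t\|=O(t)$, so $x_t$ is interior to $U$ for small $t$. Stationarity then shows that $\nabla f(x_t)$ lies in the range of $\nabla C(x_t)$. Thus $\Theta(x_t)=\|h(x_t)\|\to0$.

Along a sequence $t\to0$, we have $y_t\to\bar y$ and $\nu_t/t\to\bar\nu$. Then $\bar y\in L(f,C)$, and (3) gives $v=J(\bar y)\bar\nu\in R_{\bar y}$. □

It follows that each unavoidable redundant equation costs one dimension in the termination set.

**Theorem 5.8.** Assume (A1)–(A2), and let $e\ge1$. Then, for every $f\in C^1(\Omega)$,

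$$
\mathcal H^e\big(L(f,C)\big)>0 .
$$

In particular, if (EQ) has finitely many KKT points, then the false points form a set of Hausdorff dimension at least $e$.

*Proof.* Put $L=L(f,C)$ and $q=c+e-1$, and suppose that $\mathcal H^e(L)=0$. Let $S$ be the set of unit vectors in $\bigcup_{y\in M}R_y$.

We first show that $\mathcal H^q(S)=0$. Use local isometries $O_y:\mathbb R^c\to R_y$ as in the proof of Theorem 5.4. By Lemma 5.7, $S$ is a finite union of Lipschitz images of subsets of $L\times S^{c-1}$.

Cover $L$ by sets of diameters at most $\delta_i\in(0,1]$, with $\sum\delta_i^e$ arbitrarily small. For each $i$, cover $S^{c-1}$ by $O(\delta_i^{1-c})$ sets of diameter at most $\delta_i$. The products cover $L\times S^{c-1}$, and the sum of the $q$th powers of their diameters is $O(\sum\delta_i^e)$. This proves the claim.

Now let $A$ be a $q\times m$ matrix with independent standard normal entries, and fix $K>0$. Consider a set of diameter at most $\delta$ that contains a unit vector $v_0$. If $\|A\|\le K$ and $\ker A$ meets this set, then $\|Av_0\|\le K\delta$. Since $Av_0$ is a standard normal vector in $\mathbb R^q$, this has probability $O(K^q\delta^q)$.

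Summing over covers of $S$, and then letting $K\to\infty$, we find that $\ker A\cap S=\emptyset$ with probability one. For such an $A$, the maps $AJ(y)$ embed $N$ in $\mathbb R^{c+e-1}$. This contradicts the definition of $e$. □

By Lemma 5.1(d), the case $e=d$ cannot occur for odd $d$. In all other cases the bound is attained.

**Proposition 5.9.** Let $1\le j\le d$, with $j<d$ if $d$ is odd. There are a manifold satisfying (A1) with $e=j$, a $C^\infty$ description, and a smooth objective with finitely many KKT points, such that $0<\mathcal H^j(L(f,C))<\infty$.

*Proof.* If $j=d$, take an embedding of $\mathbb{RP}^d$, any smooth description, and a Morse function.

Let $j<d$. We choose a $j$-manifold $X$ and a bundle $V$ of rank $d-j$ over it with $w_j(TX\oplus V)\ne0$. For even $j$, take $X=\mathbb{RP}^j$ and $V$ trivial. For odd $j$, take $X=\mathbb{RP}^{j-1}\times S^1$, and let $V$ be the sum of the Möbius bundle of the second factor and a trivial bundle. In both cases the class is nonzero by (F2).

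Embed $X$ in a Euclidean space, with a smooth description $C_X$ and nearest-point map $\pi_X$. Realize $V$ as a smooth subbundle of a trivial bundle, and let $\Pi_x$ be the orthogonal projector onto $V_{\pi_X(x)}$. Set

$$
C(x,u,t)=\big(C_X(x),\ (I-\Pi_x)u,\ \|u\|^2+t^2-1\big),\qquad f(x,u,t)=f_X(x)+t,
$$

where $f_X$ is smooth and restricts to a Morse function on $X$.

The zero set $M$ is a bundle over $X$ with fiber $S^{d-j}$. At a point of $M$, a vector in $\ker J$ has its $x$-component tangent to $X$. If that component is zero, the vector is tangent to the fiber. So $\dim\ker J=d$, and $C$ is a description.

At every point near $M$, the vector $(0,-t\Pi_xu,\|\Pi_xu\|^2)$ lies in $\ker J$. Consequently,

$$
\|Z^T\nabla f\|\ge\frac{\|\Pi_xu\|}{(t^2+\|\Pi_xu\|^2)^{1/2}} .
$$

The right-hand side is continuous near $M$ and equals $\|u\|$ on $M$. Hence $L(f,C)$ lies in the two copies of $X$ given by $u=0$, $t=\pm1$. The KKT points lie in these copies over the critical points of $f_X|_X$, so there are finitely many.

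On either copy, $TM$ restricts to $TX\oplus V$. Lemma 5.1(c) gives $e\ge j$. Theorem 5.8 then gives $e=j$ and $\mathcal H^j(L(f,C))>0$. □

So far we have studied the points that the test would accept. We now turn to the iterates from a fixed starting point. Let

$$
D=\{x\in\Omega:\operatorname{rank}J(x)=n,\ h(x)\ne0\}.
$$

On $D$, put $W=J^TJ$. The Gauss–Newton step is $s^G=-W^{-1}h$, and the Gauss–Newton map is $G(x)=x+s^G(x)$. For $0<\delta<\|s^G(x)\|$, let $s(x,\delta)$ be the minimizer of $\|C(x)+J(x)s\|$ over $\|s\|\le\delta$. Its length is $\delta$.

We call a map *nonsingular* if the preimage of every null set is null. By the inverse function theorem, a $C^1$ map whose derivative is invertible almost everywhere is nonsingular.

**Lemma 5.10.** Assume (A1)–(A2), with $C$ analytic. Let $\ell:D\to(0,\infty)$ be analytic. Then, for almost every $\beta>0$, the map

$$
F^\ell_\beta(x)=x+s(x,\beta\ell(x))
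$$

is nonsingular on the open set where $\beta\ell<\|s^G\|$.

*Proof.* The optimality conditions give $s(x,\delta)=-t(I+tW)^{-1}h$, where $t>0$ solves

$$
t\,\|(I+tW)^{-1}h\|=\delta .
$$

The left-hand side is analytic in $(x,t)$ near $D\times[0,\infty)$. Diagonalizing $W$ shows that it has a positive derivative in $t\ge0$ and increases from $0$ to $\|s^G\|$. By the implicit function theorem, $F^\ell_\beta(x)$ is analytic in $(x,\beta)$, including at $\beta=0$, where it equals $x$.

For fixed $x$, the Jacobian determinant of $F^\ell_\beta$ at $x$ is therefore analytic in $\beta\in[0,\|s^G\|/\ell)$ and equals one at $\beta=0$. It has at most countably many zeros. By Fubini's theorem, for almost every $\beta$ it vanishes only on a null set of points $x$. □

The last theorem shows that the algorithm itself ends at the false points of Corollary 5.5.

**Theorem 5.11.** Assume (A1)–(A2), with $C$ analytic and $\chi(M)$ odd. Fix all parameters of the algorithm except $b$, $\tau$, and $\varepsilon$. The following holds for every pair $(b,\tau)$ outside a null set. Suppose that at least one of these conditions is satisfied:

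(i) $b\max_{y\in M}\|J(y)\|^2<1$;

(ii) the derivative of $G$ is invertible at some point of $D$.

Then there are a neighborhood $U_0$ of $M$, a null set $E$, and a constant $K$ with the following property. For every $x_0\in U_0\setminus E$, every $f\in C^2(\Omega)$, and every bounded sequence $\{H_k\}$, all the matrices $Z_k$ are empty and

$$
\sum_k\|x_{k+1}-x_k\|\le K\|C(x_0)\|. \tag{9}
$$

The algorithm terminates for every $\varepsilon>0$. If the test is omitted, the iterates converge R-linearly to a feasible point.

*Proof.* *Step 1: normal steps stay near $M$.* Take $U$, $\kappa$, and $\Lambda$ as in (4). In case (i), take $U$ so thin that $b\|J\|^2<1$ on it. Put

$$
a=\min\{1,1/(b\Lambda^2)\},\qquad U_0=\{x\in U:\|C(x)\|<\gamma\}.
$$

Choose $\gamma>0$ so small that $\gamma/\kappa+b\Lambda\gamma$ is less than the radius of $U$, and

$$
b\Lambda\gamma\le\tau\Delta_{\min},\qquad b\Lambda^2\gamma\le a\kappa/2. \tag{10}
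$$

Let $s$ be a trial step at $x\in U_0\cap D$. It is a normal step, so $\|s\|\le b\|h\|\le b\Lambda\gamma$, and the segment $[x,x+s]$ lies in $U$. Put $\theta=a\|s\|/\|h\|$. Then $\theta\le\Lambda^{-2}$, and $-\theta h$ is feasible for (1). Comparison with this vector gives

$$
\mathrm{Vpred}\ge2\theta\|h\|^2-\theta^2\Lambda^2\|h\|^2\ge a\|s\|\,\|h\|. \tag{11}
$$

Hence $\|C\|-\|C+Js\|\ge\mathrm{Vpred}/(2\|C\|)\ge a\kappa\|s\|/2$. The Taylor remainder of $C$ is at most $\Lambda\|s\|^2/2$, which is at most $a\kappa\|s\|/4$ by (10). Therefore

$$
\|C(x+s)\|\le\|C(x)\|-\tfrac14a\kappa\|s\|. \tag{12}
$$

In particular, $x+s\in U_0$.

*Step 2: accepted steps are not too short.* By (10), the first trial step at $x$ has length

$$
\min\{b\|h\|,\|s^G\|\}\ge\min\{b,\Lambda^{-2}\}\|h\|.
$$

Each rejection multiplies the length by $\zeta=\tau\alpha_1$. Taylor's theorem and $r\ge1$ give $|\mathrm{Ared}-\mathrm{Pred}|\le K_1r\|s\|^2$, where $K_1$ may depend on $f$ and $\sup_k\|H_k\|$. By (2) and (11),

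$$
\Big|\frac{\mathrm{Ared}}{\mathrm{Pred}}-1\Big|\le\frac{2K_1\|s\|}{a\|h\|}.
$$

Thus every trial step with $\|s\|/\|h\|\le a(1-\eta_1)/(2K_1)$ is accepted. After finitely many trials we obtain an accepted step with

$$
\|s\|\ge\beta_1\|h\|\ge\beta_1\kappa\|C(x)\|, \tag{13}
$$

where $\beta_1>0$ is independent of $x$ and $r$.

*Step 3: the iterates remain in $D$.* By the lengths found in Step 2, every trial point is the image of $x$ under one of the maps

$$
F^{\|h\|}_{b\zeta^i}\ \ (i\ge0),\qquad G,\qquad F^{\|s^G\|}_{\zeta^i}\ \ (i\ge1). \tag{14}
$$

By Lemma 5.10, for almost every $(b,\tau)$ all maps of the first and third kinds are nonsingular.

In case (i), we have $b\|h\|<\|h\|/\|J\|^2\le\|s^G\|$. Only the first kind occurs, and we remove the others from the list.

In case (ii), $(\det W)^{2n}\det G'$ is a polynomial in $C$ and its first two derivatives. It therefore extends analytically to $\Omega$, and it is not identically zero. Hence $G$ is nonsingular too.

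By Corollary 5.5(c) and (4), the set $U_0\setminus D$ is null. Let $E$ be the union of this set and its preimages under all finite compositions of the maps in the list. There are countably many compositions, so $E$ is null. It does not depend on $f$ or $\{H_k\}$. If $x_0\in U_0\setminus E$, then by induction every iterate lies in $U_0\cap D$, and every $Z_k$ is empty.

Summing (12) gives (9) with $K=4/(a\kappa)$. By (12) and (13), $\|C_k\|$ decreases geometrically. The remaining path length from $x_k$ is at most $K\|C_k\|$, and $\Theta(x_k)=\|h_k\|\le\Lambda\|C_k\|$. This proves the last two assertions. □

Under the hypotheses of this theorem, let $y\in M$ be any point that is not a KKT point. By (9), almost every start close enough to $y$ leads to a limit that is not a KKT point. The algorithm reports success on the way, however small $\varepsilon$ is.

Condition (ii) is mild. Replace $C$ by the description $\exp(\mu\|C\|^2)\,C$, with $\mu\ge0$. The normal equations show that $s^G$ is multiplied by

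$$
\frac{1+2\mu\|C\|^2}{1+4\mu(1+\mu\|C\|^2)\,h^TW^{-1}h}.
$$

At a fixed point of $D$, this factor and its gradient tend to zero as $\mu\to\infty$. The Jacobian determinant of the new Gauss–Newton map at that point is thus a rational function of $\mu$ that tends to one. So (ii) holds for all but finitely many $\mu$.

Some condition is nevertheless needed. If $M$ is analytic and $C(x)=x-\pi(x)$, then $G=\pi$. A full Gauss–Newton step then lands exactly on $M$, where $Z$ has $d$ columns.

## 6 Concluding Remarks

For a compact feasible manifold with $e\ge1$, dependence among the constraint gradients cannot be removed by rewriting the constraints within (A2). The exact null space loses at least $e$ directions for every smooth description, and the termination set has dimension at least $e$ for every objective. The bounds in terms of $\operatorname{span}^0M$ and $\chi(M)$ are intrinsic. They persist under changes of variables and under the addition of variables that are smooth functions of the old ones.

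The results do not apply if $M$ is replaced by a different manifold, such as the sphere that covers the rank-one projectors. Nor do they apply to the single equation $\|C\|^2=0$, which violates (A2) and has no multipliers unless $\nabla f$ vanishes.

The results also depend on the use of the exact null space. Ref. 1 suggests discarding the singular values below a fixed threshold $\theta$, but only for estimating multipliers. If $Z$ is computed from the truncated matrix as well, then $\|Z^T\nabla f\|=\|\nabla f+\nabla C\lambda\|$ for some $\lambda$ with $\|\lambda\|\le\|\nabla f\|/\theta$. The multipliers are then bounded, and every feasible limit accepted by the test is a KKT point.

Theorem 5.8 shows that, when $e\ge1$, a better description cannot substitute for such a change in the test. Under the hypothesis of Theorem 5.4, the threshold also cannot be taken too small. If $\gamma^j$ is less than the right-hand side of (7), then the threshold $\gamma\|C(x)\|$ fails to restore the rank $c$ near $M$, for every description.

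Three questions remain open. We have not determined the least dimension of $L(f,C)$ for each individual manifold. We do not know whether Theorem 5.3 holds in full for constraints that are only $C^2$. Finally, Theorem 5.11 does not describe the iterates when $0<e<d$, where some tangential steps remain available.
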